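# Limits of Higher-Order Curvature Diagnostics for Intractable Normalizing Function Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact algorithms for models with intractable normalizing functions can be tuned with sample quality diagnostics. The curvature diagnostic of Kang, Hughes, and Haran checks the second Bartlett identity, and its authors suggest strengthening it with identities of higher order. We study the largest bias in the posterior mean that such an extension leaves undetected. For a one-parameter exponential family on a finite sample space with a normal prior, the largest bias compatible with the first $K$ identities is $K^{-2a\gamma/\pi+o(1)}$. Here $\gamma$ is the distance from the real axis to the zeros of the normalizing function, and $a$ is the distance from the imaginary axis to the zeros of the posterior moment generating function. Using all orders does not restore the Monte Carlo rate. For every regular non-normal posterior with sub-Gaussian tails, in any dimension, a bias of $\exp(-C\sqrt{\log n})$ can change every Bartlett average of $n$ independent draws by only a vanishing fraction of its standard error. In the one-parameter setting we prove an upper bound that matches up to a factor $\sqrt2$ in $C$. Finally, we consider the field parameter of a low-temperature Ising model on an $L\times L$ torus, with a centered normal prior and data typical of zero field. There all identities of order up to $e^{L}$ can hold exactly while the mean is wrong by a fixed fraction of a posterior standard deviation.

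*Keywords:* Bartlett identities, Doubly intractable distributions, Lower bounds, Partition function zeros, Sample quality measure

## 1 Introduction

Ising models, autologistic models, and exponential random graph models have likelihoods of the form $h(x\mid\theta)/c(\theta)$, where $c(\theta)$ is a sum with too many terms to evaluate. Exact posterior sampling for these models is often expensive (see Park and Haran, 2018, for a review). Practitioners therefore use asymptotically inexact methods such as double Metropolis–Hastings (Liang, 2010) and function emulation (Park and Haran, 2020). These methods can settle on the wrong distribution, so their output must be checked against the posterior itself.

Kang et al. (2021) introduced two such checks. One approximates the kernel Stein discrepancy of Gorham and Mackey (2017). The other, the curvature diagnostic, tests whether the sample satisfies the second identity of Bartlett (1953). It is the cheaper of the two, and Haran et al. (2026) focus on it for that reason. Kang et al. note that it can miss errors in higher moments, and they propose higher-order Bartlett identities as a direction for future work.

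It is known that finitely many identities cannot characterize a distribution. Gorham and Mackey (2015) made this point about the score diagnostics of Fan et al. (2006). Matsui Smola (2026) quantified what the best finite list of kernel diagnostics can miss, under a source condition on the error. Srinivasan et al. (2024) showed that polynomial Stein identities control moments when the target is normal. These results do not say how quickly the Bartlett hierarchy becomes informative, or how informative the entire hierarchy is at a given sample size.

In this article we address both questions for the posterior mean.

1. For one-parameter exponential families on finite sample spaces with normal priors, we find the exact exponent at which the undetected bias decays with the order (Theorem 1).
2. Among regular posteriors with sub-Gaussian tails, only the normal ones have an undetected bias that decays like a power of the sample size, even when all orders are used (Theorem 2). Theorem 3 gives a nearly matching upper bound in the setting of Theorem 1.
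3. For the field parameter of a two-phase Ising model on $N$ sites, with a centered normal prior and typical zero-field data, a bias comparable to the posterior standard deviation survives $e^{\sqrt N}$ identities (Theorem 4).

Two ingredients come from earlier work. The functions in the Bartlett identities are those of Bhattacharyya (1946) for a location family. The use of zeros of a Laplace transform to produce functions orthogonal to such a family is known from the theory of incomplete location families (see Mattner, 1993), and Theorem 2 turns this device into a rate. The Poisson integral bounds and the conformal map that we use are standard in weighted polynomial approximation (Lubinsky, 2007; Kononova, 2020; Bizeul and Klartag, 2025). Our upper bound needs an additional construction that preserves positivity, because we assume nothing about the tails of the sample.

Section 2 defines the higher-order diagnostics, and Section 3 explains why complex zeros limit them. Section 4 states the bounds. Section 5 compares the hierarchy with a Stein identity, Section 6 treats two Ising models, and Section 7 discusses the scope of the results. Proofs are in the appendices.

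## 2 Curvature Diagnostics of Higher Order

Let $P$ be a posterior distribution on $\mathbb R^p$ with mean $\mu$ and a smooth positive density $\rho$. We reserve $\pi$ for the number, and write $\|f\|$ for the norm of $L^2(P)$. For a multi-index $\alpha$, put $B_\alpha=\partial^\alpha\rho/\rho$. The Bartlett identities are
$$
\mathrm E_P B_\alpha=0,\qquad |\alpha|\ge1 .
$$
The functions of order one are the entries of the score $u=\nabla\log\rho$. Those of order two are the entries of $uu^\top+\nabla u$, which the curvature diagnostic averages. Let $\mathcal H_K$ be the real span of $\{B_\alpha:1\le|\alpha|\le K\}$, and let $\mathcal H_\infty=\bigcup_K\mathcal H_K$.

**Definition 1 (Curvature discrepancy).** For a distribution $Q$ and $1\le K\le\infty$, let
$$
\mathcal D_K(Q)=\sup\{|\mathrm E_Qf| : f\in\mathcal H_K,\ \|f\|\le1\}.
$$
We set $\mathcal D_K(Q)=\infty$ if some $f\in\mathcal H_K$ is not $Q$-integrable.

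Suppose that $K$ is finite and $Q$ is the empirical distribution of $n$ points. Then $n\mathcal D_K(Q)^2=n\,\bar b^\top V^{-1}\bar b$, where $\bar b$ is the vector of sample means of the $B_\alpha$ and $V$ is their covariance matrix under $P$. This is the curvature diagnostic extended to orders $1,\dots,K$. We grant it the exact $V$ and exact values of the $B_\alpha$, so the limits below are not caused by auxiliary simulation.

**Definition 2 (Undetected bias).** For $1\le K\le\infty$ and $1\le n\le\infty$, let
$$
\omega(K,n)=\sup\{|\mathrm E_Q\theta-\mu| : \mathcal D_K(Q)\le n^{-1/2}\},
$$
where $Q$ ranges over all distributions with a finite mean.

The constraint says that no combination of the identities is violated by more than one Monte Carlo standard error. When $n=\infty$, the identities must hold exactly.

We work in two settings.

**Assumption 1.** The parameter is scalar, the sample space is finite, and $h(x\mid\theta)=h_0(x)e^{\theta S(x)}$ with $h_0>0$ and $S$ nonconstant. The prior is $\mathrm N(\mu_0,\sigma^2)$.

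**Assumption 2.** The density $\rho$ is positive and infinitely differentiable on $\mathbb R^p$, every $B_\alpha$ belongs to $L^2(P)$, and $\mathrm E_Pe^{\lambda|\theta|^2}<\infty$ for all $\lambda<1/(2\sigma^2)$.

Assumption 2 is what we mean by a regular posterior with sub-Gaussian tails. It holds for every natural exponential family on a finite sample space, including exponential random graph models, under a normal prior with covariance at most $\sigma^2I$. Indeed, the likelihood is at most one and all derivatives of $\log c$ of positive order are bounded. In particular, Assumption 1 implies Assumption 2.

## 3 The Role of Complex Zeros

For a normal posterior the $B_\alpha$ are Hermite polynomials, so checking the identities amounts to checking moments. To see what happens otherwise, let
$$
M(z)=\mathrm E_Pe^{z\cdot\theta},\qquad z\in\mathbb C^p .
$$
Under Assumption 2 this function is entire. The Cauchy–Schwarz inequality makes $e^{C|\theta|}\partial^\alpha\rho$ integrable for every $C$, so integration by parts gives
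$$
\mathrm E_P\{e^{z\cdot\theta}B_\alpha\}=(-z)^\alpha M(z).\tag{1}
$$

When $p=1$, recovering the mean from $K$ identities therefore means approximating $M'$ by $UM$, where $U$ is a polynomial of degree at most $K$. The zeros of $M$ are poles of $M'/M$, and they obstruct this approximation. The decay of $M$ along the imaginary axis determines how much freedom $U$ has, and that decay is set by the zeros of $c$. Accordingly we define
$$
a=\inf\{|\operatorname{Re}z| : M(z)=0\},
$$
and, under Assumption 1,
$$
\gamma=\min\{|\operatorname{Im}\zeta| : c(\zeta)=0\},\qquad \kappa=\frac{2a\gamma}{\pi}.
$$
Appendix A shows that $a<\infty$ unless $P$ is normal. It also shows that under Assumption 1 the posterior is not normal and $0<\gamma<\infty$.

## 4 Bounds on the Undetected Bias

### 4.1 Identities of Finite Order

Our first result gives the exact return on increasing the order.

**Theorem 1.** *Under Assumption 1,*
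$$
\omega(K,\infty)=K^{-\kappa+o(1)}\qquad\text{as }K\to\infty .
$$
*The lower bound is attained by distributions with densities at most $2\rho$.*

These distributions satisfy the first $K$ identities exactly. For independent draws from one of them, the order-$K$ statistic with an estimated covariance matrix has the usual $\chi^2(K)$ limit. Its rejection probability thus tends to the nominal level as the run gets longer.

### 4.2 Identities of All Orders

One might hope to remove the bias by letting the order grow quickly with the sample size. The next result limits what any choice of order can do.

**Theorem 2.** *Suppose that Assumption 2 holds.*

*(i) If $P$ is normal, then $\omega(1,n)\le\sigma n^{-1/2}$.*

*(ii) If $P$ is not normal, then for every $\epsilon>0$ there are distributions $Q_n$ such that $\sup|dQ_n/dP-1|\to0$, $\ n\mathcal D_\infty(Q_n)^2\to0$, and, for large $n$,*
$$
|\mathrm E_{Q_n}\theta-\mu|\ge\exp\{-(\sqrt2\,a\sigma+\epsilon)\sqrt{\log n}\}.
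$$
*Moreover, an i.i.d. sample $\theta^{(1)},\dots,\theta^{(n)}$ from $P$ and an i.i.d. sample $\tilde\theta^{(1)},\dots,\tilde\theta^{(n)}$ from $Q_n$ can be coupled so that, for some $\eta_n\to0$,*
$$
\mathrm E\Big[n^{-1/2}\sum_{i=1}^n\{f(\tilde\theta^{(i)})-f(\theta^{(i)})\}\Big]^2\le\eta_n\|f\|^2\qquad\text{for all }f\in\mathcal H_\infty .\tag{2}
$$

The bias in (ii) amounts to $n^{1/2-o(1)}$ Monte Carlo standard errors. To interpret (2), take any nonrandom positive semidefinite quadratic form in the Bartlett averages, whose order and weights may depend on $n$. If $\mathcal C$ and $\tilde{\mathcal C}$ are its values on the two samples, then diagonalizing the form gives
$$
\mathrm E(\tilde{\mathcal C}^{1/2}-\mathcal C^{1/2})^2\le\eta_n\mathrm E\,\mathcal C .
$$

The following upper bound covers every order and sample size.

**Theorem 3.** *Under Assumption 1, for every $\epsilon\in(0,1)$ there is a constant $C$ such that, for all $1\le K\le\infty$ and $1\le n<\infty$,*
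$$
\omega(K,n)\le C\exp\Big[-(1-\epsilon)\,a\min\Big\{\frac{2\gamma}{\pi}\log K,\ \sigma\sqrt{\log n}\Big\}\Big].
$$

Under Assumption 1, Theorems 2 and 3 together give
$$
a\sigma-o(1)\le\frac{-\log\omega(\infty,n)}{\sqrt{\log n}}\le\sqrt2\,a\sigma+o(1).
$$
Theorem 3 also applies to empirical distributions. If any $n$ points, however they were generated, give an order-$K$ statistic of at most $\tau\le n$, then their mean is within $\omega(K,n/\tau)$ of $\mu$. Appendices B–D contain the proofs of the three theorems.

## 5 Comparison of Diagnostics

The distributions in Theorem 2 are easy to detect by other means. A single Stein identity, of the polynomial type used by Srinivasan et al. (2024), is enough.

**Proposition 1.** *In Theorem 2(ii), suppose also that $\mathrm E_P(|\theta|^2|u|^2)<\infty$. The $Q_n$ can be chosen so that, for some fixed indices $j$ and $l$, the function $T=\mathbf 1\{j=l\}+\theta_ju_l$ satisfies $\mathrm E_PT=0$ and*
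$$
\Big|n^{-1/2}\sum_{i=1}^nT(\tilde\theta^{(i)})\Big|\to\infty\quad\text{in probability}.
$$

The proof is in Appendix C. The function $T$ needs only the score, which the curvature diagnostic already computes. For these alternatives, multiplying the score by $\theta$ reveals an error that taking further derivatives does not.

## 6 Applications

### 6.1 The Dependence Parameter of a Small Ising Model

A small lattice lets us compute the exponent. On the $2\times2$ lattice, let $h_0=1$ and let $S(x)$ be the sum of the products of neighboring spins. Then $c(\theta)=12+4\cosh4\theta$.

**Proposition 2.** *For this model with prior $\mathrm N(\mu_0,\sigma^2)$, put $s^*=S(x)+\mu_0/\sigma^2$. Then $\kappa\le|s^*|/2$. Equality holds when $|s^*|$ is below a positive constant depending only on $\sigma$.*

Appendix E gives the proof. Every sufficiently small exponent therefore occurs. With a centered prior, $\kappa\le2$ for every dataset, and $\kappa=0$ for the twelve configurations with $S(x)=0$.

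### 6.2 The Field Parameter of an Ising Model with Two Phases

Theorems 1–3 concern a fixed posterior. We now let the model grow. For $x\in\{-1,1\}^N$, consider
$$
h(x\mid\theta)=\exp\Big\{\sum_{i<j}\beta_{ij}x_ix_j+\theta S(x)\Big\},\qquad S(x)=\sum_ix_i ,
$$
with known $\beta_{ij}\ge0$ and normalizing function $c_N$. This is an autologistic model with an unknown intercept. The next condition says that it has two phases at $\theta=0$.

**Assumption 3.** There are $m^*>0$ and $\chi>0$ such that, for every $t>0$,
$$
e^{-tm^*\sqrt N}\,c_N(t/\sqrt N)/c_N(0)\to\tfrac12e^{\chi t^2/2}\qquad\text{as }N\to\infty .
$$

Assumption 3 holds for the nearest-neighbor model on the $L\times L$ torus, with $N=L^2$, when the common coupling is sufficiently large. In that case Borgs and Kotecký (1990) show that
$$
c_N(\theta)=\{e^{Nf(\theta)}+e^{Nf(-\theta)}\}\{1+O(e^{-\tau L})\}
$$
uniformly for real $\theta$ near zero. Here $\tau>0$, and $f$ is a twice continuously differentiable function that equals $\lim N^{-1}\log c_N$ for $\theta\ge0$ and has $f'(0)>0$. Taylor expansion gives Assumption 3 with $m^*=f'(0)$ and $\chi=f''(0)$. To see that $\chi>0$, condition on all spins outside an independent set of at least $N/5$ sites. This bounds $N^{-1}(\log c_N)''=N^{-1}\operatorname{var}_\theta S$ away from zero near $\theta=0$.

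**Theorem 4.** *Suppose that Assumption 3 holds and that the prior is $\mathrm N(0,\sigma^2)$. For every $A>0$ there is a $\delta>0$ such that the following holds for all large $N$. Whenever the data satisfy $\big||S(x)|-m^*N\big|\le A\sqrt N$, there is a distribution $Q$ with density at most $2\rho$ that satisfies every Bartlett identity of order at most $e^{A\sqrt N}$ and has*
$$
|\mathrm E_Q\theta-\mu|\ge\delta\,\mathrm{sd}_P(\theta).
$$
*For data drawn from the model at $\theta=0$, the variable $(|S(x)|-m^*N)/\sqrt N$ converges in distribution to $\mathrm N(0,\chi)$.*

Appendix F gives the proof. The last assertion shows that the condition on the data holds with probability close to one when $A$ is large. On the torus, an order exponential in the side length is thus not enough to make the undetected bias negligible relative to the posterior uncertainty.

## 7 Discussion

We have bounded what can be gained by extending the curvature diagnostic along the Bartlett hierarchy. Under Assumption 1 the gain is polynomial in the order, with exponent $2a\gamma/\pi$, until it meets a floor that decreases more slowly than any power of the sample size. The biased distributions have densities $(1+v)\rho$. Replacing $v$ by $v/2$ costs only a factor of two in the bias and gives the posterior that results from using $c/(1+v/2)$ in place of $c$. These errors thus have the form of errors in an approximated normalizing function. Proposition 1 suggests supplementing the diagnostic with polynomial multiples of the score.

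The results are worst-case statements, and we do not claim that a particular algorithm produces these distributions. The constants are not explicit, and the undetected bias may be numerically very small for a nearly normal posterior. We assume a positive density on the whole space, which excludes uniform priors on boxes. For growing orders we standardize by the target covariance rather than by an estimate of it. Closing the factor $\sqrt2$ between Theorems 2 and 3, and finding the exponent of Theorem 1 when $p>1$, remain open.

## Appendix A: Preliminary Results

Constants $C$ may change from line to line. They may depend on $P$ and on quantities declared fixed, but not on $K$, $n$, or $Q$.

### A.1 Existence of zeros and normalization

Under Assumption 2 we have $|M(z)|\le Ce^{C|z|^2}$. Suppose that $M$ has no zero. By Hadamard's factorization theorem, $t\mapsto M(te)$ is the exponential of a quadratic for every $e\in\mathbb R^p$. Hence $P$ is normal.

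Now suppose that Assumption 1 holds. Replacing $\theta$ by $\theta/\sigma$ replaces $(a,\gamma)$ by $(a\sigma,\gamma/\sigma)$ and leaves $\mathcal D_K$ unchanged, so we may take $\sigma=1$. Absorbing the exponential of an affine function into $c$ does not move its zeros. We may therefore write
$$
\rho(\theta)=\frac{e^{-\theta^2/2}}{c(\theta)},\qquad c(\theta)=\sum_{j=0}^Jc_je^{s_j\theta},
$$
with $J\ge1$, $c_j>0$, and $s_0<\dots<s_J$. The derivatives of $\log c$ are cumulants of a bounded variable and are bounded on $\mathbb R$. Thus
$$
\log\rho(\theta)=-\theta^2/2+O(1+|\theta|),\qquad B_k(\theta)=(-\theta)^k+O\{(1+|\theta|)^{k-1}\}.\tag{3}
$$

The function $c$ is of exponential type and is not a single exponential, so it has a zero. In particular, $P$ is not normal. As $|x|\to\infty$ one term of $c$ dominates, and $|c(x+iy)|/c(x)\to1$ uniformly in $y$. The zeros therefore lie in a vertical strip. None is real, so $0<\gamma<\infty$. If a compact set $Y\subset\mathbb R$ contains the imaginary part of no zero, then
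$$
|c(x+iy)|\ge c(x)/C,\qquad|\rho(x+iy)|\le C\rho(x)\qquad(x\in\mathbb R,\ y\in Y).\tag{4}
$$

### A.2 The moment generating function near the imaginary axis

**Lemma 1.** *Suppose that Assumption 1 holds.*

*(i) For every integer $j$, $\ \int_j^{j+1}\log\{1/|M(i\xi)|\}\,d\xi\le\gamma|j|+C$.*

*(ii) If $0<b<a$, then $M'/M$ is bounded on $\{|\operatorname{Re}z|\le b\}$.*

*Proof.* Let $\zeta_l=x_l+i\gamma$ be the finitely many distinct zeros of $c$ with imaginary part $\gamma$. Choose $g>\gamma$ so that no other zero has imaginary part in $[0,g]$. Moving the contour to $\mathbb R+ig$ and using (4) gives
$$
M(z)=\sum_lq_l(z)e^{z\zeta_l}+O(e^{-g\operatorname{Im}z}),
$$
uniformly for bounded $\operatorname{Re}z$. The $q_l$ are nonzero polynomials that come from the residues. Let $m$ be their largest degree, and put $M_j(z)=j^{-m}e^{\gamma j}M(z+ij)$ for $j\ge1$. Then, locally uniformly,
$$
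M_j(z)=\sum_l\alpha_le^{ijx_l}e^{z\zeta_l}+o(1),\tag{5}
$$
where the constants $\alpha_l$ are not all zero. Every subsequence of $(M_j)$ thus has a further subsequence converging to an entire function that is not identically zero.

Along such a subsequence, take a disc containing the segment $[0,i]$ whose boundary contains no zero of the limit. By Hurwitz's theorem and the minimum modulus principle, $M_j$ is eventually a monic polynomial of fixed degree times a function that is uniformly bounded away from zero on the disc. The integral $\int_0^1\log|i\xi-w|\,d\xi$ is bounded below uniformly in $w\in\mathbb C$. Hence $\int_0^1\log|M_j(i\xi)|\,d\xi$ cannot tend to $-\infty$ along any subsequence. This proves (i) for large $j$.

By Hurwitz's theorem, the limits have no zeros in $\{|\operatorname{Re}z|<a\}$. Hence $M_j'/M_j$ is bounded on $[-b,b]+i[0,1]$, uniformly in $j$. The remaining cases of both assertions follow from $M(\bar z)=\overline{M(z)}$, the local integrability of $\log|M(i\xi)|$, and compactness. ∎

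### A.3 Duality

Let $d_K$ be the minimum of $\int|\theta\rho-U(-\partial)\rho|\,d\theta$ over real polynomials $U$ of degree at most $K$, and let $U_K$ be a minimizer.

**Lemma 2.** *Under Assumption 1, with any $\sigma$, there is a distribution $Q$ with density at most $2\rho$ such that $\mathcal D_K(Q)=0$ and $\mathrm E_Q\theta-\mu=d_K$. Moreover, for real $\xi$,*
$$
|M'(i\xi)-U_K(i\xi)M(i\xi)|\le d_K,\tag{6}
$$
$$
\log^+|U_K(i\xi)|\le\min\big[C+\log\{1/|M(i\xi)|\},\ CK\log(2+|\xi|)\big],\tag{7}
$$
*where $C$ depends only on an upper bound $m_1$ for $\mathrm E_P|\theta|$.*

*Proof.* The Hahn–Banach theorem in $L^1(\mathbb R)$ gives a function $v$ with $|v|\le1$, with $\int v\rho^{(k)}=0$ for $0\le k\le K$, and with $\int v\theta\rho=d_K$. Take $Q$ to have density $(1+v)\rho$.

Taking Fourier transforms and using (1) gives (6). Since $d_K\le m_1$ and $|M'(i\xi)|\le m_1$, we have $|U_K(i\xi)M(i\xi)|\le2m_1$. This gives the first bound in (7). On $|\xi|\le1/(2m_1)$ we have $|M(i\xi)|\ge1/2$, and so $|U_K(i\xi)|\le4m_1$. Chebyshev's bound on the growth of a polynomial outside an interval then gives $|U_K(i\xi)|\le4m_1\max(1,4m_1|\xi|)^K$ for all $\xi$. ∎

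## Appendix B: Proof of Theorem 1

The upper bound follows by letting $n\to\infty$ in Theorem 3, which is proved independently in Appendix D. By Lemma 2, it remains to show that $d_K\ge K^{-\kappa-o(1)}$.

Every polynomial satisfies the Poisson inequality
$$
\log^+|U(x+iy)|\le\frac{|x|}{\pi}\int\frac{\log^+|U(i\xi)|}{x^2+(\xi-y)^2}\,d\xi\qquad(x\ne0).\tag{8}
$$
Fix $x>b>a$, let $K\ge3$, and put $T=K\log K$. We apply (8) to $U_K$ at $\pm x+iy$.

By (7) and Lemma 1(i), the integral of $\log^+|U_K(i\xi)|$ over $[j,j+1]$ is at most $\gamma|j-y|+\gamma|y|+C$. Summing over unit intervals, the range $|\xi-y|\le T$ contributes at most
$$
\frac{2\gamma x}{\pi}\log T+C(1+|y|).
$$
By the second bound in (7), the remaining range contributes at most
$$
CK\{\log T+\log(2+|y|)\}/T\le C(1+|y|).
$$
Hence $|U_K(\pm x+iy)|\le e^{C(1+|y|)}T^{2\gamma x/\pi}$.

Let $\Phi=M'-U_KM$. Both $M$ and $M'$ are bounded on vertical strips, and therefore so is $\Phi(z)e^{z^2}$. The modulus of this last function is at most $d_K$ on the imaginary axis, and at most $CT^{2\gamma x/\pi}$ on the lines $\operatorname{Re}z=\pm x$. Since $d_K\le C$, the three lines theorem gives
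$$
|\Phi(z)e^{z^2}|\le Cd_K^{1-b/x}T^{2\gamma b/\pi}\qquad(|\operatorname{Re}z|\le b).\tag{9}
$$

Fix a zero $z_0$ of $M$ with $|\operatorname{Re}z_0|<b$, and let $r$ be its multiplicity. The product $U_KM$ vanishes to order at least $r$ at $z_0$, so
$$
\Phi^{(r-1)}(z_0)=M^{(r)}(z_0).
$$
This number is nonzero and does not depend on $K$. By Cauchy's estimate on a small circle about $z_0$, the right side of (9) is bounded away from zero. Thus
$$
\liminf_{K\to\infty}\frac{\log d_K}{\log K}\ge-\frac{2\gamma b}{\pi(1-b/x)}.
$$
Let $x\to\infty$ and then $b\downarrow a$. ∎

## Appendix C: Proofs of Theorem 2 and Proposition 1

If $P$ is normal, Assumption 2 bounds its covariance matrix by $\sigma^2I$. For a unit vector $e$, the function $e\cdot(\theta-\mu)$ lies in $\mathcal H_1$ and has norm at most $\sigma$. This proves (i).

**Construction.** For (ii), choose $b>a$ and $0<\lambda<1/(2\sigma^2)$ with $b/\sqrt\lambda<\sqrt2a\sigma+\epsilon$. Let $z_0$ be a zero of $M$ with $|\operatorname{Re}z_0|<b$. Let $r\ge1$ be the smallest order of a nonvanishing partial derivative of $M$ at $z_0$. Choose an index $j$ and a multi-index $\beta$ with $|\beta|=r-1$ and $\partial_j\partial^\beta M(z_0)\ne0$.

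Since $M(0)=1$, some coordinate $z_{0,l}$ is nonzero. Choose $\zeta\in\mathbb C$ with $\operatorname{Re}\zeta=1$ and $\operatorname{Re}(\zeta z_{0,l})\ne0$, and put
$$
w(\theta)=\operatorname{Re}\frac{\zeta\,\theta^\beta e^{z_0\cdot\theta}}{\partial_j\partial^\beta M(z_0)} .
$$
Applying $\partial_z^\beta$ to (1) at $z_0$ shows that $\mathrm E_P(wB_\alpha)=0$ for every $\alpha$, including $\alpha=0$. Also $\mathrm E_P(w\theta_j)=1$.

Let $R=(\lambda^{-1}\log n)^{1/2}$ and $w_n=w\mathbf 1_{|\theta|\le R}-\mathrm E_P(w\mathbf 1_{|\theta|\le R})$. Then
$$
\|w-w_n\|^2\le\mathrm E_P(w^2\mathbf 1_{|\theta|>R})\le e^{-\lambda R^2}\mathrm E_P(w^2e^{\lambda|\theta|^2})\le C/n .
$$
Put $v_n=e^{-bR}w_n$. Because $|\operatorname{Re}z_0|<b$, we have $\tau_n:=\sup|v_n|\to0$. For large $n$, let $Q_n$ have density $(1+v_n)\rho$.

For $f\in\mathcal H_\infty$,
$$
|\mathrm E_{Q_n}f|=e^{-bR}|\mathrm E_P\{f(w_n-w)\}|\le Ce^{-bR}n^{-1/2}\|f\|.\tag{10}
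$$
Thus $n\mathcal D_\infty(Q_n)^2\to0$. On the other hand, $\mathrm E_{Q_n}\theta_j-\mu_j=e^{-bR}\{1+o(1)\}$, which gives the stated bias.

**Coupling.** Draw the pairs $(\theta^{(i)},\tilde\theta^{(i)})$ independently from a maximal coupling of $P$ and $Q_n$. On the event that the members of a pair differ, they have subprobability densities $v_n^-\rho$ and $v_n^+\rho$. Hence
$$
\mathrm E\{f(\tilde\theta^{(1)})-f(\theta^{(1)})\}^2\le2\mathrm E_P(f^2|v_n|)\le2\tau_n\|f\|^2 .
$$
Adding the squared mean, which is bounded by (10), gives (2) with $\eta_n=2\tau_n+Ce^{-2bR}$.

**Proposition 1.** We have $T=\partial_l(\theta_j\rho)/\rho$, so $\mathrm E_P(e^{z\cdot\theta}T)=-z_l\partial_jM(z)$. It follows that $\mathrm E_PT=0$ and $\mathrm E_P(wT)=-\operatorname{Re}(\zeta z_{0,l})\ne0$. Therefore $\sqrt n\,|\mathrm E_{Q_n}T|$ is of order $\sqrt n\,e^{-bR}$, which tends to infinity. The variance of $T$ under $Q_n$ is at most $2\|T\|^2$, and Chebyshev's inequality completes the proof. ∎

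## Appendix D: Proof of Theorem 3

We use the normalization of Appendix A. By (3), $B_1+\theta$ is bounded, so $\omega(K,n)\le\omega(1,1)<\infty$. This settles the case $a=0$.

Suppose that $a>0$. Fix $0<b<a$, $0<g<\gamma$, and $0<\epsilon<1$, and put
$$
R=(1-\epsilon)\min\Big\{\frac{2g}{\pi}\log K,\ \sqrt{\log n}\Big\}.
$$
We show that, for all sufficiently large $R$, every $Q$ with $\mathcal D_K(Q)\le n^{-1/2}$ satisfies
$$
|\mathrm E_Q\theta-\mu|\le CRe^{-b(1-\epsilon)R}.\tag{11}
$$
This suffices, since bounded $R$ is covered by $\omega(1,1)<\infty$ and since $b$, $g$, and $\epsilon$ are arbitrary. Define
$$
m=\lceil e^{(1+\epsilon)\pi R/(2g)}\rceil,\qquad X=e^{\epsilon\pi R/(6g)},\qquad\Omega=\{t:|\operatorname{Re}t|\le2R,\ |\operatorname{Im}t|\le g\}.
$$
Fix an even integer $\ell\ge2$, independent of $R$, such that $X^\ell\ge e^{3aR}$. Since $m\le K^{1-\epsilon^2}+1$, we have $2m+\ell\le K$ for large $R$.

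### D.1 Approximating a translation by a nonnegative polynomial

**Lemma 3.** *For large $R$ and every $s\in[-R,R]$, there is a real polynomial $W_s$ of degree at most $2m$ such that*
$$
0\le W_s(x+y)\le e^{3R|y|}W_s(x)\qquad(x,y\in\mathbb R),\tag{12}
$$
*and, for every $\varphi$ analytic in a neighborhood of $\Omega$,*
$$
|W_s(\partial)\varphi(0)-\varphi(s)|\le e^{-X^2}\sup_\Omega|\varphi| .\tag{13}
$$

*Proof.* Let $\psi(w)=(2g/\pi)\operatorname{artanh}w$ and $r=\tanh\{\pi R/(2g)\}$. On the unit disc, $|\operatorname{Im}\psi|<g/2$ and $|\psi(w)|\le\psi(|w|)$. Thus $\psi$ maps $\{|w|\le r\}$ into $\Omega/2$. The point $w_s=\tanh\{\pi s/(4g)\}$ satisfies $\psi(w_s)=s/2$ and $|w_s|/r\le q$, where
$$
1-q=\frac1{2\cosh^2\{\pi R/(4g)\}}\ge\tfrac12e^{-\pi R/(2g)} .
$$

Evaluate at $w_s$ the Taylor polynomial of degree $m$ of $\varphi\circ\psi$ about zero. The result has the form $V_s(\partial)\varphi(0)$, where $V_s$ is a real polynomial of degree at most $m$ that does not depend on $\varphi$. For $\varphi$ analytic near $\Omega/2$, Cauchy's estimates give
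$$
|V_s(\partial)\varphi(0)-\varphi(s/2)|\le\eta\sup_{\Omega/2}|\varphi|,\qquad\eta=\frac{q^{m+1}}{1-q}\le2e^{\pi R/(2g)}e^{-X^3/2}.
$$
Now let $\varphi$ be analytic near $\Omega$, and apply this bound in each variable of $\varphi(t_1+t_2)$. Since $\Omega/2+\Omega/2=\Omega$, we obtain
$$
|V_s^2(\partial)\varphi(0)-\varphi(s)|\le(2\eta+\eta^2)\sup_\Omega|\varphi| .
$$

Define
$$
W_s(x)=\Big(1-\frac{s^2}{9R^2}\Big)\int V_s^2(x+y)\,\frac{3R}2e^{-3R|y|}\,dy .
$$
Property (12) follows from the same property of the Laplace density. Also $W_s(\partial)\varphi(0)=V_s^2(\partial)\tilde\varphi(0)$, where
$$
\tilde\varphi(t)=\varphi(t)\,\frac{9R^2-s^2}{9R^2-t^2}.
$$
We have $\tilde\varphi(s)=\varphi(s)$, and $|\tilde\varphi|\le2|\varphi|$ on $\Omega$ for large $R$. Since $6\eta\le e^{-X^2}$ for large $R$, (13) follows. ∎

### D.2 The test functions

For real $\theta$ and $j\in\{0,\ell\}$, let
$$
\varphi_\theta(t)=e^{t^2/2}\,\frac{\rho(\theta-t)}{\rho(\theta)}=e^{t\theta}\frac{c(\theta)}{c(\theta-t)},\qquad G_{s,j}(\theta)=W_s(\partial_t)\,\partial_t^j\varphi_\theta(t)\big|_{t=0}.
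$$
The function $G_{s,j}$ is a linear combination of $1,B_1,\dots,B_{2m+\ell}$. Consequently
$$
|\mathrm E_QG_{s,j}-\mathrm E_PG_{s,j}|\le n^{-1/2}\|G_{s,j}\| .
$$

By (4) on a slightly wider strip, the Lipschitz property of $\log c$, and Cauchy's estimates,
$$
|\varphi_\theta^{(j)}(t)|\le\exp(\theta\operatorname{Re}t+C|\theta|+CR)\qquad(t\in\Omega).\tag{14}
$$
By (13), the difference $\Delta(\theta)=G_{s,j}(\theta)-\varphi_\theta^{(j)}(s)$ is at most $\exp\{-X^2+CR(1+|\theta|)\}$ in absolute value. Since $X$ is exponential in $R$, (3) gives, for large $R$,
$$
\sup_{|\theta|\le X}|\Delta(\theta)|+\|\Delta\|\le e^{-X}.\tag{15}
$$

The function $\theta\mapsto\varphi_\theta^{(j)}(s)$ has mean $\partial_s^je^{s^2/2}$ under $P$. By (3) and (14), its norm is at most $e^{s^2+CR}$. The definition of $R$ gives $n^{-1/2}\le e^{-(1+2\epsilon)R^2/2}$. Combining these facts,
$$
|\mathrm E_QG_{s,j}-\partial_s^je^{s^2/2}|\le e^{s^2/2}e^{-\epsilon R^2/2}\qquad(|s|\le R).\tag{16}
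$$

We next show that
$$
G_{s,\ell}(\theta)\ge\tfrac13(X/2)^\ell G_{s,0}(\theta)\ge0\qquad(|\theta|>X).\tag{17}
$$
Expanding $1/c$ in a geometric series gives a constant $\theta_0$, real numbers $\lambda_i$, and positive numbers $y_i$ such that
$$
\frac1{c(w)}=\frac{e^{-s_Jw}}{c_J}\Big(1+\sum_i\lambda_ie^{-y_iw}\Big)\quad(\operatorname{Re}w\ge\theta_0),\qquad\sum_i|\lambda_i|e^{-y_i\theta_0}\le\tfrac12 .
$$
Let $\theta>X$, and write $x=\theta+s_J$ and $W(x)=x^jW_s(x)$. Termwise differentiation gives
$$
G_{s,j}(\theta)=\frac{c(\theta)e^{-s_J\theta}}{c_J}\Big\{W(x)+\sum_i\lambda_ie^{-y_i\theta}W(x+y_i)\Big\}.
$$
For large $R$ we have $x\ge X/2\ge1$ and $\theta\ge\theta_0+3R+\ell$. By (12), $0\le W(x+y_i)\le e^{(3R+\ell)y_i}W(x)$. The expression in braces therefore lies between $W(x)/2$ and $3W(x)/2$. Comparing $j=0$ with $j=\ell$ proves (17) for $\theta>X$. For $\theta<-X$ the argument is the same, with the dominant term $c_0e^{s_0w}$.

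### D.3 Controlling the tails of the sample

Let $\nu(d\theta)=\mathbf 1_{|\theta|\le X}\,Q(d\theta)/\rho(\theta)$, and define
$$
F(s)=\int\rho(\theta-s)\,\nu(d\theta),\qquad H_j(s)=e^{-s^2/2}\,\mathrm E_Q(G_{s,j}\mathbf 1_{|\theta|>X}).
$$
By (15) and (16), uniformly for $|s|\le R$,
$$
e^{-s^2/2}\,\partial_s^j\big[e^{s^2/2}\{F(s)-1\}\big]+H_j(s)=O(e^{-\epsilon R^2/2}).\tag{18}
$$

Take $j=0$. Since $H_0\ge0$, we have $F\le2$ on $[-R,R]$. By (4), $F$ is analytic in a horizontal strip and $|F(s+iy)|\le CF(s)$ for $|y|\le g$. Cauchy's estimates then bound each fixed derivative of $F$ by a constant on $|s|\le R-g$.

Taking $j=\ell$ in (18) now gives $H_\ell\le CR^\ell$ on that interval. By (17), $0\le H_0\le CR^\ell X^{-\ell}\le e^{-2aR}$ there. Returning to $j=0$, we find that $|F-1|\le Ce^{-2aR}$ on $|s|\le R-g$.

A central second difference with step $e^{-aR/2}$ approximates $F''$ to within $Ce^{-aR}$, because $F^{(4)}$ is bounded. With $R_1=(1-\epsilon)R$, we conclude that
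$$
0\le F\le2\ \text{ on }[-R,R],\qquad|F-1|+|F''|\le Ce^{-aR}\ \text{ on }[-R_1,R_1].\tag{19}
$$

By (3) we also have $B_\ell\ge\theta^\ell/2-C$. Since $|\mathrm E_QB_\ell|\le\|B_\ell\|$, it follows that $\mathrm E_Q\theta^\ell\le C$. Hence
$$
\mathrm E_Q(|\theta-\mu|\mathbf 1_{|\theta|>X})\le CX^{1-\ell}\le Ce^{-aR}.\tag{20}
$$

### D.4 Recovering the mean

Put $a_1=a+1$ and
$$
\Psi(z)=\frac{M'(z)/M(z)-\mu}{a_1^2-z^2},\qquad k(t)=\frac1{2\pi}\int\Psi(i\xi)e^{-i\xi t}\,d\xi .
$$
By Lemma 1(ii), $\Psi$ is analytic and $O\{(1+|z|)^{-2}\}$ on $|\operatorname{Re}z|\le b$. Moving the contour gives $|k(t)|\le Ce^{-b|t|}$. Also $\int k=\Psi(0)=0$. With $\rho_*=a_1^2\rho-\rho''$, a comparison of Fourier transforms shows that
$$
(\theta-\mu)\rho(\theta)=\int k(t)\rho_*(\theta-t)\,dt=I_1(\theta)+I_2(\theta),
$$
where $I_1$ and $I_2$ are the integrals over $|t|\le R_1$ and $|t|>R_1$. By (19) and $\int k=0$,
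$$
\int I_1\,d\nu=\int_{-R_1}^{R_1}k(t)\{a_1^2F(t)-F''(t)\}\,dt=O(e^{-bR_1}).\tag{21}
$$

Let $\Gamma(\theta)=\int_{-R}^R\rho(\theta-t)\,dt$. We claim that $|I_2|\le Ce^{-bR_1}\Gamma$ everywhere. For $|\theta|\le R$ this holds because $\rho_*$ is integrable and $\Gamma(\theta)\ge\min\{P([-1,0]),P([0,1])\}$.

For $|\theta|=R+d$ with $d>0$, write $I_2=(\theta-\mu)\rho-I_1$. Both terms involve $\rho$ and $\rho_*$ only at arguments of absolute value at least $D=d+\epsilon R$. By (3), for large $R$,
$$
|I_2(\theta)|\le Ce^{-D^2/2+CD},\qquad\Gamma(\theta)\ge e^{-d^2/2-C(1+d)} .
$$
The ratio is at most $e^{-\epsilon^2R^2/4}$, uniformly in $d$, which proves the claim. Therefore
$$
\int|I_2|\,d\nu\le Ce^{-bR_1}\int_{-R}^RF(t)\,dt\le CRe^{-bR_1}.\tag{22}
$$
Since $\mathrm E_Q\{(\theta-\mu)\mathbf 1_{|\theta|\le X}\}=\int(I_1+I_2)\,d\nu$, the bounds (20)–(22) give (11). ∎

## Appendix E: Proof of Proposition 2

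The zeros of $c$ nearest to the real axis in the upper half-plane are simple and equal to $\zeta_\pm=\pm x_0+i\pi/4$, where $\cosh4x_0=3$. Thus $\gamma=\pi/4$ and $\kappa=a/2$.

Let $M^\circ$ be the moment generating function when $s^*=0$. The posterior is then even, so its residues at $\zeta_\pm$ have equal moduli. Each limit in (5) has the form $\alpha_+e^{z\zeta_+}+\alpha_-e^{z\zeta_-}$ with $|\alpha_+|=|\alpha_-|>0$. Such a function has infinitely many zeros, all simple and purely imaginary. By Hurwitz's theorem, $M^\circ$ has infinitely many zeros in $\{|\operatorname{Re}z|\le1\}$.

All but finitely many of these zeros are purely imaginary. Otherwise, since the zero set is invariant under $z\mapsto\bar z$ and $z\mapsto-\bar z$, pairs of distinct zeros of the translates in (5) would converge to one simple zero of a limit. Hence, for some $\delta>0$, the strip $\{|\operatorname{Re}z|<2\delta\}$ contains zeros of $M^\circ$, and all of them are purely imaginary.

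For general $s^*$ we have $M(z)=M^\circ(z+s^*)/M^\circ(s^*)$. Therefore $a\le|s^*|$, with equality when $|s^*|\le\delta$. ∎

## Appendix F: Proof of Theorem 4

In this appendix, constants do not depend on $N$ or on the data.

### F.1 The data and the limiting posterior

Under $\theta=0$, let $Y_N=(S-m^*N)/\sqrt N$. By Assumption 3 and the continuity theorem for moment generating functions, the law of $Y_N$ tilted by $e^{y}$ converges to $\mathrm N(\chi,\chi)$. Removing the tilt shows that the law of $Y_N$ converges on bounded intervals to $\frac12\mathrm N(0,\chi)$. Since $S$ is symmetric, $(|S|-m^*N)/\sqrt N$ converges in distribution to $\mathrm N(0,\chi)$. This is the last assertion of the theorem.

Multiply the parameter by $\sqrt N$ and continue to call it $\theta$. Let $\rho_N$ and $M_N$ be the posterior density and moment generating function on this scale, and let $K=\lfloor e^{A\sqrt N}\rfloor$. By symmetry we may assume that $S(x)>0$.

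Suppose that the first assertion fails. By Lemma 2, there is a sequence of models and datasets along which $d_K/\mathrm{sd}_P(\theta)\to0$. Passing to a subsequence, we may assume that $\{S(x)-m^*N\}/\sqrt N\to Z$. Write
$$
W=\frac{2S(x)}{\sqrt N},\qquad\tilde c(\theta)=\frac{c_N(\theta/\sqrt N)}{c_N(0)},\qquad\frac{\rho_N(\theta)}{\rho_N(0)}=\frac{\exp\{W\theta/2-\theta^2/(2N\sigma^2)\}}{\tilde c(\theta)} .
$$
For $\theta>0$ the last ratio tends to $2\exp(Z\theta-\chi\theta^2/2)$. It is log-concave, so extending two chords of its logarithm far to the right bounds it by $Ce^{-\theta}$ on $[0,\infty)$. Since $\tilde c$ is even,
$$
\rho_N(-\theta)=e^{-W\theta}\rho_N(\theta).\tag{23}
$$

By dominated convergence, the posterior converges, together with its moments, to a normal distribution truncated to $(0,\infty)$. Let $M_\infty$ be the moment generating function of this limit. Then $M_N\to M_\infty$ and $M_N'\to M_\infty'$ on the imaginary axis. Moreover,
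$$
\rho_N(0)\ge1/C,\qquad\sup\rho_N\le C,\qquad\mathrm E_P|\theta|\le C,\qquad d_K\to0 .
$$

### F.2 High frequencies

The theorem of Lee and Yang (1952) states that, for nonnegative couplings, all zeros of $c_N$ are purely imaginary. Since $\tilde c$ is even and of exponential type, Hadamard's theorem gives
$$
\tilde c(\theta)=\prod_{j\ge1}(1+\theta^2/\gamma_j^2),\qquad0<\gamma_1\le\gamma_2\le\cdots .
$$
Because $|S|/N\le1$ and $|S|/N\to m^*$ in probability, $\tilde c(w/\sqrt N)\to\cosh(m^*w)$ locally uniformly. Put $g=2\gamma_1$. Hurwitz's theorem gives
$$
\sqrt N\gamma_1\to\frac{\pi}{2m^*},\qquad\frac{\gamma_2}{\gamma_1}\to3,\qquad\tilde c(ig)\to-1 .
$$

For real $t$ we have $|(t+ig)^2+\gamma_1^2|\ge t^2+\gamma_1^2$. For $j\ge2$,
$$
|(t+ig)^2+\gamma_j^2|\ge t^2+\gamma_j^2-g^2\ge(t^2+\gamma_j^2)(1-g^2/\gamma_j^2).
$$
Hence, for large $N$,
$$
\frac{|\tilde c(t+ig)|}{\tilde c(t)}\ge\prod_{j\ge2}\Big(1-\frac{g^2}{\gamma_j^2}\Big)=\frac{|\tilde c(ig)|}3\ge\frac14 .\tag{24}
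$$
In particular, $|\rho_N(t+ig)|\le C\rho_N(t)$.

Let $Y$ be $S/\sqrt N$ minus its mean, under the model with rescaled parameter $t$. By (24),
$$
|(\log\tilde c)'(t+ig)-(\log\tilde c)'(t)|=\frac{|\mathrm E\{Y(e^{igY}-1)\}|}{|\mathrm Ee^{igY}|}\le4g\,(\log\tilde c)''(t).
$$
We have $\int(\log\tilde c)''\le2\sqrt N$, and unimodality gives $\int|\rho_N'|=2\sup\rho_N$. It follows that
$$
\int|\rho_N'(t+ig)|\,dt\le C\int\Big[|\rho_N'|+\rho_N\Big\{4g(\log\tilde c)''+\frac g{N\sigma^2}\Big\}\Big]dt\le C .
$$

The only pole of $\rho_N$ with imaginary part in $[0,g]$ is $i\gamma_1$. The product formula gives $|\tilde c'(i\gamma_1)|\le2/\gamma_1$, so the residue there has modulus at least $\rho_N(0)\gamma_1/2$. Move the contour to $\mathbb R+ig$ and integrate by parts on that line. For $\xi>0$ this yields
$$
|M_N(i\xi)|\ge\pi\rho_N(0)\gamma_1e^{-\gamma_1\xi}-C\xi^{-1}e^{-2\gamma_1\xi}.
$$
Thus there is a constant $C_1$ such that $|M_N(i\xi)|\ge\gamma_1e^{-\gamma_1|\xi|}/C$ for $|\xi|\ge C_1\sqrt N$. Therefore
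$$
\int_{C_1\sqrt N\le|\xi|\le K^2}\frac{\log\{1/|M_N(i\xi)|\}}{1+\xi^2}\,d\xi\le4\gamma_1\log K+C\le C .\tag{25}
$$

### F.3 Low frequencies

By (23), $M_N(-W)=M_N(0)=1$. Convexity of $M_N$ on the real line then gives $|M_N|\le1$ on the strip $-W\le\operatorname{Re}z\le0$. The harmonic measure of this strip, seen from $-1$, has density
$$
\frac1{2W}\,\frac{\sin(\pi/W)}{\cosh(\pi\xi/W)-\cos(\pi/W)}
$$
on the imaginary axis. Since $W/\sqrt N\to2m^*$, this density is at least $1/\{C(1+\xi^2)\}$ for $|\xi|\le C_1\sqrt N$.

The function $\log|M_N|$ is subharmonic and nonpositive on the strip, and Jensen's inequality gives $\log M_N(-1)\ge-\mathrm E_P\theta\ge-C$. Hence
$$
\int_{|\xi|\le C_1\sqrt N}\frac{\log\{1/|M_N(i\xi)|\}}{1+\xi^2}\,d\xi\le C .\tag{26}
$$

### F.4 Conclusion

Let $U^{(N)}$ be the polynomial $U_K$ of Lemma 2 for the $N$th posterior. For $|\xi|\le K^2$ use the first bound in (7), together with (25) and (26). For $|\xi|>K^2$ use the second bound in (7). This gives
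$$
\int\frac{\log^+|U^{(N)}(i\xi)|}{1+\xi^2}\,d\xi\le C .
$$

For $0<|x|\le r$, the integral over $|y|\le r$ of the Poisson kernel in (8) is at most $C_r/(1+\xi^2)$. The area integrals of $\log^+|U^{(N)}|$ over any fixed square are therefore bounded in $N$. These functions are subharmonic, so the polynomials $U^{(N)}$ are locally uniformly bounded. By Montel's theorem, a subsequence converges to an entire function $U$.

Since $d_K\to0$, (6) gives $M_\infty'=UM_\infty$ on the imaginary axis, and hence on all of $\mathbb C$. Thus $M_\infty$ has no zeros. By the Hadamard argument in Appendix A.1, the limiting posterior is normal. This is a contradiction, because that distribution has a density supported on $(0,\infty)$. ∎
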